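# Directed Cycle Packing in Planar Graphs and Fully Planar Acyclic Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *directed cycle packing*, one is given a digraph and asks for as many vertex-disjoint directed cycles as possible.

In *fully planar acyclic disjoint paths*, one is given an acyclic digraph and demand pairs, such that the digraph stays planar when all pairs are joined by arcs. One asks to connect as many pairs as possible by vertex-disjoint directed paths.

We give deterministic polynomial-time approximation schemes for the first problem in *planar digraphs* and for the second problem. Both follow from a scheme for packing vertex-disjoint minimum-weight directed cycles in a planar digraph with non-negative arc weights. The best ratio previously known for these problems was $3+\epsilon$.

**Keywords and phrases** cycle packing; disjoint paths; planar digraphs; polynomial-time approximation scheme; local search

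## 1 Introduction

### 1.1 Directed Cycle Packing

When the edges of a graph record pairwise evidence, inconsistencies show up as cycles. In correlation clustering, an inconsistency is a cycle with exactly one $\langle-\rangle$ edge. In ranking, its directed counterpart [1], an inconsistency is a directed cycle. One can try to destroy all inconsistencies cheaply, or to exhibit many disjoint ones.

Klein, Mathieu, and Zhou [13] gave a *polynomial-time approximation scheme* (PTAS) for destroying the inconsistencies of planar correlation clustering. The corresponding packing problem was then studied in [8, 11]. This line of work led to a $(3+\epsilon)$-approximation by Schlomberg, Thiele, and Vygen [21] for every *uncrossable* family of cycles in a planar graph.

Directed cycles form one of the basic uncrossable families. Packing them vertex-disjointly is NP-hard in planar digraphs (see Section 3). We show that it has a PTAS.

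▶ **Theorem 1.** *Fix $\epsilon>0$. Given a planar digraph, one can find in deterministic polynomial time a set of vertex-disjoint directed cycles whose size is within a factor $1+\epsilon$ of the maximum.*

**Related work**

The arc-disjoint version is well understood in planar digraphs, through the min-max theorem of Lucchesi and Younger [14]. For the vertex-disjoint version, the Gallai–Younger conjecture asked whether a digraph with few disjoint cycles has a small feedback vertex set. Reed and Shepherd [19] proved it for planar digraphs, and Reed, Robertson, Seymour, and Thomas [18] proved it in general. The planar integrality gap was later improved in [3, 21, 20]. To our knowledge, the best approximation ratio before this paper was the $3+\epsilon$ of [21].

### 1.2 Fully Planar Acyclic Disjoint Paths

A disjoint paths instance consists of a supply graph and demand pairs $(s_i,t_i)$. It is *fully planar* if the supply graph together with all the *demand arcs* $t_is_i$ is planar. The undirected edge-disjoint version is the packing counterpart of planar correlation clustering: the $\langle-\rangle$ edges are the demands. We treat directed acyclic supply graphs.

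▶ **Theorem 2.** *Fix $\epsilon>0$. Given a fully planar instance with an acyclic supply digraph, one can connect demand pairs by vertex-disjoint directed paths in deterministic polynomial time, so that the number of connected pairs is within a factor $1+\epsilon$ of the maximum.*

Theorems 1 and 2 are cases of one statement. In a digraph with non-negative arc weights, call a directed cycle *tight* if no directed cycle has smaller weight.

▶ **Theorem 3.** *Let $0<\epsilon<1$. Given a planar digraph with non-negative integer arc weights, of input size $n$, one can find in deterministic time $n^{O(1/\epsilon^{18})}$ a set of vertex-disjoint tight cycles whose size is within a factor $1+\epsilon$ of the maximum.*

**Related work**

For undirected fully planar instances, constant factors for edge-disjoint paths are due to Huang, Mari, Mathieu, Schewior, and Vygen [11] and to Garg, Kumar, and Sebő [8]. The first constant factor for vertex-disjoint paths is in [21]. Tight cycles form an uncrossable family, so [21] also gives ratio $3+\epsilon$ for the problems of Theorems 2 and 3.

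With unit weights, Theorem 3 packs shortest directed cycles. It therefore covers both directed families listed in [21]. Our proof depends on the arc directions, and we claim nothing for undirected uncrossable families.

## 2 Techniques and Notations

The algorithm is a local search whose neighborhoods are exponentially large and are searched exactly. The analysis borrows several known ideas:

- face potentials and their lattice structure [12];
- decomposition of a difference of potentials into level sets, as in discrete convex analysis [16];
- shifting [2];
- separator-based analysis of local search [4, 17], with divisions as in [6].

Section 5 explains how they are combined and what has to be added.

The input digraph $G$ is drawn on the sphere, and loops are removed by subdivision. *Cycle* means simple directed cycle. We assume that $G$ has a cycle, and write $\gamma$ for the weight of its tight cycles. In every graph derived from $G$, *tight* means of weight $\gamma$. Every closed directed walk has weight at least $\gamma$.

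A *packing* $P$ is a set of vertex-disjoint cycles. We also view it as a subgraph, but $|P|$ always counts cycles. It is *tight* if all its cycles are. $OPT$ is the maximum size of a tight packing of $G$.

A vertex is a *saddle* if its entering arcs are not consecutive in the cyclic order around it. A saddle of a subgraph is a saddle of the whole graph. A vertex that is not a saddle can be *split*, keeping planarity, into an arc of weight $0$ whose tail receives the entering arcs and whose head emits the leaving arcs.

Faces are the components of the complement of the drawing, and need not be discs. Each arc has a left face and a right face. For a set $U$ of faces, $\partial U$ is the set of arcs with left face in $U$ and right face outside $U$. We call $U$ *closed* if no arc has its right face in $U$ and its left face outside $U$.

A *potential* is an integer function $f$ on faces with $f(\text{left})-f(\text{right})\in\{0,1\}$ for every arc. Suppose that every vertex has in-degree at most one or out-degree at most one. Then the arcs with difference $1$ form a packing, whose size we denote by $N(f)$. Conversely, each packing has a potential, namely the sum of the indicators of the left sides of its cycles. The *height* of a cycle of the packing is the value of $f$ immediately to its left. The cycles of height $t$ form $\partial\{f\ge t\}$.

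▶ **Lemma 4** (Lattice Lemma). *Consider a plane digraph in which every vertex has in-degree at most one or out-degree at most one. If $f,g$ are potentials, then so are $\min(f,g)$ and $\max(f,g)$, and*
$$N(\min(f,g))+N(\max(f,g))\ \ge\ N(f)+N(g).$$

**Proof.** The first claim is immediate. Let $c(U)$ be the number of components of the subgraph of the dual induced by $U$. If $U$ is closed and $\partial U$ consists of $k$ disjoint cycles, these cut the sphere into $k+1$ pieces. Hence $k=c(U)+c(\bar U)-1$.

Fix $t$, and let $U=\{f\ge t\}$ and $U'=\{g\ge t\}$. Both are closed, so no dual edge joins $U\setminus U'$ to $U'\setminus U$. Thus the edge sets induced by $U\cup U'$ and $U\cap U'$ are the union and the intersection of those induced by $U$ and $U'$.

Now $c(U)$ equals $|U|$ minus the graphic-matroid rank of the induced edges. Submodularity of rank gives
$$c(U\cap U')+c(U\cup U')\ge c(U)+c(U').$$
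The same holds for the complements. Add the two inequalities and sum over $t$. ◀

## 3 Theorem 3 Implies Theorems 1 and 2

For Theorem 1, give every arc weight $0$.

For Theorem 2, add the demand arcs with weight $1$ and give the supply arcs weight $0$. Every cycle contains a demand arc, because the supply digraph is acyclic. If no pair can be connected, return nothing. Otherwise $\gamma=1$, and a tight cycle is exactly an $s_i$-to-$t_i$ supply path closed by the arc $t_is_i$.

▶ Remark. Here is a short proof that the problem of Theorem 1 is NP-hard. Take a plane graph $Q$ of minimum degree at least two, and subdivide every edge twice to get $Q'$. Build a plane digraph whose vertices are the edges of $Q'$, with a cycle $C_u$ through the edges around each vertex $u$ of $Q'$. Every cycle either is some $C_u$ or contains both vertices of a two-vertex cycle $C_u$. So the packing number equals the independence number $\alpha(Q')=\alpha(Q)+|E(Q)|$, which is NP-hard to compute [7].

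## 4 Reduction to Instances without Saddles

Saddles are the only source of difficulty.

▶ **Lemma 5.** *A maximum tight packing in a subgraph of $G$ without saddles can be computed in polynomial time.*

**Proof.** Split every vertex, so that Lemma 4 applies. Let $w(f)$ be the weight of the packing with potential $f$, which is linear in $f$. Define
$$\Psi(f)=(1+2\gamma)N(f)-2w(f).$$
A tight cycle contributes $1$ to $\Psi$, and any other cycle contributes at most $-1$. So the maximizers of $\Psi$ are the maximum tight packings.

The potentials that vanish on a fixed face form a lattice. Encoding $f$ by the pairs $(F,t)$ with $t\le f(F)$, for $t$ in a polynomial range, turns this lattice into an explicitly described ring family. By Lemma 4, $\Psi$ is supermodular on it. A supermodular function on such a ring family can be maximized in polynomial time [10]. ◀

The input may have far more than $OPT$ saddles. The next two lemmas show that only $O(OPT)$ remain after we restrict the arcs at a small transversal.

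▶ **Lemma 6** (corollary from [9, 21]). *A set $X$ of at most $15\cdot OPT$ vertices that meets every tight cycle can be computed in polynomial time.*

**Proof.** A family of cycles is *uncrossable* if the following holds for any members $C_1,C_2$ and any subpath $P_2$ of $C_2$ that shares only its ends with $C_1$. There is a subpath $P_1$ of $C_1$ between these ends such that $P_1+P_2$ is a member, and $(C_1-P_1)+(C_2-P_2)$ contains a member.

For tight cycles, choose $P_1$ so that $P_1+P_2$ is directed. The remainder is a closed directed walk, and the two weights add up to $2\gamma$. Hence both weights equal $\gamma$, and the family is uncrossable.

For an uncrossable family in a planar graph, let $\nu^*$ be the value of the fractional vertex-disjoint packing program. The algorithm of Goemans and Williamson [9] finds a transversal of size at most $3\nu^*$. By [21, Theorem 5(a)], $\nu^*\le5\cdot OPT$. The algorithm needs the face-minimal members of the family in subgraphs. These are obtained from the set of arcs that lie on tight cycles [21, Proposition 14], which shortest-path computations provide. ◀

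▶ **Lemma 7** (Saddle Lemma). *Let $D$ be a subgraph of $G$ in which every arc lies on a tight cycle. If some $z$ arcs meet all tight cycles of $D$, then $D$ has at most $12z$ saddles.*

**Proof.** Let $\varphi$ be a sum of tight cycles that covers all arcs of $D$. Write $\varphi$ as a sum of as many tight cycles as possible. Subject to that, minimize $\sum|U||\bar U|$ over the left sides $U$ of the cycles.

If the sum of two of these cycles splits into $q\ge2$ cycles, then all $q$ are tight, since their weights add up to $2\gamma$. By maximality, $q=2$.

Suppose that two left sides $U,U'$ cross, meaning that $U\cap U'$, $U\setminus U'$, $U'\setminus U$ and $\bar U\cap\bar U'$ are all non-empty. Then $\partial(U\cap U')$ and $\partial(U\cup U')$ are non-empty circulations with the same sum as the two cycles. So each is one tight cycle, and exchanging the pairs decreases $\sum|U||\bar U|$. Hence the left sides form a cross-free family.

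A cross-free family has a tree representation [5]. This is a directed tree with one edge per distinct cycle, and a map from faces to nodes, such that the left side of a cycle consists of the faces mapped to the head side of its edge.

The cycles containing a given arc form a directed path in the tree. So $z$ directed paths cover the tree, and it has at most $z$ sources and at most $z$ sinks. In a directed tree, the numbers (in-degree $-1$) add up to $-1$. Hence their positive parts add up to at most $z$. The same holds for out-degrees.

The cycles through a vertex $v$ form a subtree. If this subtree is a directed path, their left sides are nested, and $v$ is not a saddle. So each saddle lies on two cycles that both enter, or both leave, a common node.

Consider the $d$ cycles entering one node. Their right sides are discs with disjoint interiors. If two of them had $q\ge3$ common vertices, their sum would split into the boundaries of the $q$ lunes between them. So two of them share at most two vertices.

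Draw one edge through each saddle assigned to these cycles, joining two of the discs. This gives a planar multigraph on $d$ vertices with multiplicities at most two, which has at most $6(d-1)$ edges. Summing over the nodes, and treating leaving edges in the same way, gives the bound $12z$. ◀

Given a packing $A$, say that another packing *deviates* at a vertex $v$ if it contains an arc incident to $v$ that is not in $A$. Sections 5–8 prove the following theorem.

▶ **Theorem 8** (Exchange Theorem). *There is an absolute constant $C$ such that the following holds for every integer $\Lambda\ge C$. Let $A,B$ be tight packings of $G$, and let $Y$ be a vertex set containing all saddles of $A\cup B$. Suppose that every tight packing in $A\cup B$ that deviates from $A$ at no more than $2\Lambda^{18}$ vertices of $Y$ has at most $|A|$ cycles. Then*
$$|B|\le|A|+C(|A|+|Y|)/\Lambda .$$

**Algorithm 1** PACK

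**Input:** a weighted plane digraph $G$ and $\epsilon>0$
**Output:** a tight packing $A$

1. Let $X$ be the set of Lemma 6, $\Lambda\leftarrow\lceil752C/\epsilon\rceil$, and $A\leftarrow\emptyset$.
2. For every set $S$ of at most $2\Lambda^{18}$ vertices, and every choice of one entering and one leaving arc at each vertex of $S$:
   - (a) Obtain $G'$ from $G$ by deleting the unchosen arcs at the vertices of $S$, and the arcs outside $A$ at the vertices of $X\setminus S$.
   - (b) Delete from $G'$ the arcs that lie on no tight cycle.
   - (c) At all saddles of $G'$, delete the arcs outside $A$.
   - (d) Compute a maximum tight packing $A'$ of $G'$ (Lemma 5).
   - (e) If $|A'|>|A|$, set $A\leftarrow A'$ and restart Step 2.
3. Return $A$.

**Proof of Theorem 3.** After Step 2(c) there is no saddle, since each former saddle keeps at most two arcs. There are at most $n$ restarts, so the running time is $n^{O(\Lambda^{18})}$.

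Let $A$ be the output and let $B$ be optimal. Obtain $D$ from $G$ by deleting the arcs outside $A\cup B$ at the vertices of $X$, and then the arcs on no tight cycle. Let $Y$ consist of $X$ and the saddles of $D$. Since $A\cup B\subseteq D$, the set $Y$ contains all saddles of $A\cup B$. At most $2|X|$ arcs of $D$ leave vertices of $X$, and they meet all tight cycles of $D$. Lemma 7 gives $|Y|\le25|X|\le375\cdot OPT$.

Let $H\subseteq A\cup B$ be a tight packing that deviates at a set $S\subseteq Y$ of at most $2\Lambda^{18}$ vertices, and nowhere else in $Y$. Consider the iteration of the final pass that chooses $S$ and the arcs of $H$ at $S$. After Step 2(b) we have $H\subseteq G'\subseteq D$. Every saddle of $G'$ then lies in $Y\setminus S$, so Step 2(c) deletes no arc of $H$. Therefore $|H|\le|A|$.

The Exchange Theorem now gives $OPT-|A|\le376C\cdot OPT/\Lambda\le\epsilon\cdot OPT/2$. ◀

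## 5 Techniques for Proving the Exchange Theorem

### 5.1 New Use of Potentials

A separator-based analysis of local search needs the conflict graph of two solutions to have small separators. That fails here. A nest of cycles of $A$ can cross a nest of cycles of $B$ in a large grid, and the conflict graph is then complete bipartite.

We cut such a grid along its *diagonals*. These are the level curves of the difference of the two potentials. Switching from $A$ to $B$ between two level curves gives a packing again, and by the Lattice Lemma no cycles are lost on balance.

The price is that one cycle of $A$ may be rerouted in many of these *bands*. The bands together can involve quadratically many cycles, so we cannot afford to lose a small fraction of the cycles of each band. Instead we define a complexity measure for bands whose total is linear, and we lose only a small fraction of that measure.

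### 5.2 Outline

1. Make $A\cup B$ subcubic and remove removable chords from $A$ (Section 6.1).
2. Cut the difference of potentials into bands of $\Lambda$ levels (Section 6.2).
3. Show that the gain of each band is small compared to its complexity (Sections 6.3 and 7).
4. Add up the complexities (Section 8).

Throughout, $A,B,Y,\Lambda$ satisfy the hypotheses of Theorem 8. The constants in $O(\cdot)$ are absolute.

## 6 Structure Theorem

### 6.1 Normal Form

Call an arc of $B$ *special* if it is not in $A$ and has an end in $Y$. There are at most $2|Y|$ special arcs.

We turn $A\cup B$ into a plane digraph $\Gamma$ of maximum degree three. A vertex of degree four that is not a saddle is split, and the new arc belongs to both $A$ and $B$. At a saddle $v$, the arcs alternate between entering and leaving, so the cycles of $A$ and $B$ touch without crossing. We pull them apart into *twins* $v_A$ and $v_B$, which have degree two and lie on a common face. Both arcs at $v_B$ are special.

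Closed walks of $\Gamma$ map to closed walks of $G$, so they have weight at least $\gamma$. A packing of $\Gamma$ is *legal* if it never uses both twins of a pair. A legal packing maps to a packing of $G$, which can deviate in $Y$ only at ends of its special arcs. The hypothesis of Theorem 8 therefore gives:

**(★)** *A legal tight packing of $\Gamma$ with at most $\Lambda^{18}$ special arcs has at most $|A|$ cycles.*

A packing without special arcs is always legal. Among the tight packings of $\Gamma$ with $|A|$ cycles and no special arc, take one with the fewest arcs outside $B$. **From now on $A$ denotes this packing, and $\Gamma=A\cup B$.** The set of special arcs is kept as it was. We forget twin pairs whose vertex $v_A$ has disappeared. Property (★) still holds.

Every arc is *shared*, *$A$-only* or *$B$-only*. A vertex of degree three has one arc of each kind, and the two arcs at a vertex of degree two are of the same kind. Two cycles of $\Gamma$ that meet have a common arc.

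A *segment* is a connected component of the subgraph of $B$-only arcs. It is either a path with two distinct ends on $A$ and no other vertex on $A$, or a whole cycle disjoint from $A$. A cycle of $\Gamma$ that uses an arc of a segment uses the whole segment.

▶ **Lemma 17** below is the only separator tool we need; first we record two consequences of the choice of $A$.

▶ **Lemma 9** (Matching Lemma). *A tight packing $P$ of $\Gamma$ without special arcs meets at least $|P|$ cycles of $A$.*

**Proof.** Replace the cycles of $A$ that meet $P$ by $P$, and apply (★). ◀

▶ **Lemma 10** (Chord Lemma). *A segment without special arcs is a path whose ends lie on different cycles of $A$.*

**Proof.** By Lemma 9 the segment is not a whole cycle. Suppose that it is a path $P$ from $x$ to $y$, with $x$ and $y$ on the same cycle $a$ of $A$. Let $b$ be the cycle of $B$ containing $P$, and let $P'$ be the part of $a$ from $x$ to $y$.

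The cycle $a-P'+P$ and the closed walk $b-P+P'$ have total weight $2\gamma$, so the former is tight. It avoids the other cycles of $A$ and has no special arc. The first arc of $P'$ is $A$-only. So replacing $a$ by this cycle lowers the number of arcs outside $B$, a contradiction. ◀

### 6.2 Levels and Bands

Let $f$ and $g$ be potentials of $A$ and $B$ in $\Gamma$, and let $h=g-f$. When we cross an arc from right to left, $h$ rises by one for a $B$-only arc, falls by one for an $A$-only arc, and is unchanged for a shared arc.

The *level* of an arc that is not shared is the half-integer between the values of $h$ on its two sides. Two such arcs with a common end have the same level. In particular, every segment has a level, and each of its ends is incident to an $A$-only arc of that level. The level of a twin is that of its arcs. The levels of two twins differ by at most one, since they lie on a common face.

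A *band* is the set $I$ of half-integers between two integers $p\le q$. Define
$$f_I=f+\min(\max(h,p),q)-p .$$
This is the potential of the packing $H_I$ obtained from $A$ by deleting the $A$-only arcs with level in $I$ and adding the $B$-only arcs with level in $I$. We have $0\le f_I-f\le|I|$.

If $I^-$ consists of the lowest $d$ levels of $I$ and $I^+=I\setminus I^-$, then
$$f_{I^-}=\min(f+d,\,f_I),\qquad f_{I^+}+d=\max(f+d,\,f_I).\tag{1}$$

▶ **Lemma 11** (Band Lemma).

1. *If disjoint bands partition a band that contains all levels, then $\sum_I(|H_I|-|A|)\ge|B|-|A|$.*
2. *Every packing $H_I$ is tight.*
3. *The heights of the cycles of $A$ that meet one cycle of $H_I$ differ by at most $|I|$.*

**Proof.** By (1) and the Lattice Lemma,
$$|H_I|-|A|\le(|H_{I^-}|-|A|)+(|H_{I^+}|-|A|).$$
Also $H_I=B$ when $I$ contains all levels. Property 1 follows by induction.

For Property 2, extend $I$ to a partition as in Property 1. Each arc that is not shared is switched in exactly one band $J$ of the partition. So, writing $w$ for weight,
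$$\sum_J\big(w(H_J)-w(A)\big)=\gamma(|B|-|A|)\le\gamma\sum_J(|H_J|-|A|).$$
Hence $\sum_J(w(H_J)-\gamma|H_J|)\le0$. Every cycle has weight at least $\gamma$, so all the cycles involved are tight.

For Property 3, let $c$ be a cycle of $H_I$ of height $t$ with respect to $f_I$. A cycle $a$ of $A$ that meets $c$ shares an arc with it. On the left face of that arc, $f_I=t$ and $f$ is the height of $a$. So this height lies between $t-|I|$ and $t$. ◀

### 6.3 Theorem Statement

The cycles of $A$ cut the sphere into *regions*. Let $T$ be the tree whose nodes are the regions and whose edges are the cycles of $A$. Every segment lies in one region, apart from its ends.

For a band $I$, let $F_I$ be the set of cycles of $A$ that contain an $A$-only arc with level in $I$. These are the cycles of $A$ that are not cycles of $H_I$. We view $F_I$ as a forest in $T$. A segment with level in $I$ has its ends, if any, on cycles of $F_I$. Define:

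- $\ell_I$, the number of regions incident to exactly one cycle of $F_I$;
- $\sigma_I$, the number of special arcs with level in $I$;
- $x_I$, the number of twin pairs such that the level of $v_B$ is in $I$ and that of $v_A$ is not.

▶ **Theorem 12** (Structure Theorem). *For every band $I$ of $\Lambda$ levels,*
$$|H_I|-|A|\le x_I+O\big((\ell_I+\sigma_I)/\Lambda\big).$$

### 6.4 Proof Sketch

Apart from $O(\ell_I+\sigma_I)$ regions, the forest $F_I$ consists of paths free of special arcs. Each long path has a region near either end through which only $O(\Lambda)$ cycles of $H_I$ pass. We treat everything between these two regions as one object.

The conflict graph of the remaining objects has $O(\Lambda^2(\ell_I+\sigma_I))$ edges and is a string graph. Separators cut it into pieces with few special arcs. By (★), no piece yields a gain.

## 7 Complete Proof of Structure Theorem

Fix $I$, and write $F=F_I$, $\sigma=\sigma_I$ and $M=\ell_I+\sigma$. An *$I$-segment* is a segment with level in $I$. A cycle of $H_I$ is *new* if it is not a cycle of $A$. New cycles avoid the cycles of $A\setminus F$, and $|H_I|-|A|$ equals the number of new cycles minus $|F|$.

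### 7.1 Construction of Gates and Tubes

A region is *plain* if it is incident to exactly two cycles of $F$ and contains no special arc with level in $I$. By the Chord Lemma, every $I$-segment in a plain region joins these two cycles.

A *chain* is a maximal path of $F$ whose inner nodes are plain. The forest $F$ has $\ell_I$ leaves, at most $\ell_I$ nodes of degree three or more, and at most $\sigma$ other nodes that are not plain. So there are at most $2M$ chains.

▶ **Lemma 13** (Gate Lemma). *Among any $2\Lambda+1$ consecutive inner nodes of a chain there is a region $\nu$ such that, for every band $J\subseteq I$, at most $4\Lambda$ cycles of $H_J$ have a segment in $\nu$.*

**Proof.** Call the regions $\nu_{-\Lambda},\dots,\nu_\Lambda$, where $\nu_j$ lies between the cycles $a_j$ and $a_{j+1}$ of the chain.

*Case 1: some $\nu=\nu_j$ lies on the same side of both its cycles $a=a_j$ and $a'=a_{j+1}$.* Say that it lies on their left.

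Fix $\theta\in I$. The segments of level $\theta$ in $\nu$ are disjoint and join $a$ to $a'$. If there are any, they cut the annulus between $a$ and $a'$ into cells. Along $a$ and $a'$, on the side of $\nu$, the function $h$ passes the value $\theta$ exactly at the ends of these segments. So there is an even number $2q$ of cells, and in every second cell $h>\theta$ along $a$ and $a'$.

Such a cell lies on the left of both its segments, and on the left of $a$ and $a'$. Its boundary is therefore a directed cycle. The $A$-only arcs on this boundary have level above $\theta$, so it is a cycle of $H_{\{\theta\}}$ and is tight.

These $q$ cycles are disjoint, have no special arcs, and meet no cycles of $A$ other than $a$ and $a'$. The Matching Lemma gives $q\le2$. Hence $\nu$ contains at most $4\Lambda$ $I$-segments. If $\nu$ lies on the right of both cycles, use the cells with $h<\theta$ instead.

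*Case 2: there is no such region.* Then the heights of $a_{-\Lambda},\dots,a_{\Lambda+1}$ are strictly monotone. Take $\nu=\nu_0$.

A cycle of $H_J$ with a segment in $\nu_0$ meets $a_0$ and $a_1$. By Property 3 of the Band Lemma, it meets neither $a_{-\Lambda}$ nor $a_{\Lambda+1}$. It can pass from one cycle of $A$ to another only along an $I$-segment. So it meets only cycles among $a_{-\Lambda+1},\dots,a_\Lambda$, and all its segments lie in plain regions. In particular, it has no special arc. By the Matching Lemma there are at most $2\Lambda$ such cycles. ◀

In every chain with at least $4\Lambda+2$ inner nodes, use Lemma 13 to choose two *gates*: one among the first $2\Lambda+1$ inner nodes and one among the last $2\Lambda+1$. The cycles of the chain between the gates form a *tube*. Let $W$ be the set of cycles of $F$ that lie in no tube. Then $|W|=O(\Lambda M)$, and there are at most $4M$ gates.

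A region incident to both a tube cycle and a cycle of $W$ is a gate. No region is incident to two tubes.

A new cycle is *central* if it meets a cycle of $W$ or meets no cycle of $A$. Every other new cycle is an *inner cycle* of a tube: it meets only cycles of that tube, and it has no special arc. A central cycle that meets a tube has a segment in one of its gates. So at most $8\Lambda$ central cycles meet any one tube.

### 7.2 Bounding the Number of Conflicts

▶ **Lemma 14.** *For every band $J\subseteq I$, only $O(\Lambda M)$ cycles of $H_J$ meet a cycle of $W$. The number of central cycles is $O(\Lambda M)$.*

**Proof.** Consider the cycles of $H_J$ that meet $W$. At most $\sigma$ contain a special arc, and at most $16\Lambda M$ have a segment in a gate. The others meet no cycle of $A$ outside $W$, so there are at most $|W|$ of them by the Matching Lemma.

For the second claim, take $J=I$. A new cycle that meets no cycle of $A$ contains a special arc by the Chord Lemma, so there are at most $\sigma$ of those. ◀

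▶ **Lemma 15** (Sparsity Lemma). *There are $O(\Lambda^2M)$ pairs $(a,c)$ such that $a\in W$ and $c$ is a new cycle meeting $a$.*

**Proof.** For each pair, choose a common arc $e$. Let $t$ be the height of $a$ for $f$, and let $t+d$ be the height of $c$ for $f_I$. Then $0\le d\le\Lambda$.

Fix $t$ and $d$, and put $U=\{f\ge t\}$ and $U'=\{f_I\ge t+d\}$. The left face of $e$ lies in a dual component $L$ of $U\cap U'$. Its right face lies in a dual component $R$ of $\bar U\cap\bar U'$.

The pair $(L,R)$ determines $(a,c)$. Indeed, $L$ determines a component of $U$, and $R$ determines a component of $\bar U$. The cycles of $\partial U$ cut the sphere into pieces arranged in a tree, so at most one of these cycles borders both components. This identifies $a$. The same argument with $U'$ identifies $c$.

The sets $L$ and $R$ are disjoint connected sets of faces. So the pairs $(L,R)$ that occur are the edges of a simple planar bipartite graph. Their number is at most twice the number of components that occur.

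Split $I$ into $I^-$ and $I^+$ as in (1). Then
$$U\cap U'=\{f_{I^-}\ge t+d\},\qquad U\cup U'=\{f_{I^+}\ge t\}.$$
So $e$ lies on a cycle of $H_{I^-}$ that has $L$ immediately to its left. This cycle meets $W$, and it determines both $t$ and $L$. Likewise, $e$ lies on a cycle of $H_{I^+}$ that meets $W$ and determines $t$ and $R$.

By Lemma 14, for fixed $d$ only $O(\Lambda M)$ components occur, counted over all $t$. Summing over $d$ completes the proof. ◀

We now define the *conflict graph* $K$. First *discard* every new cycle through a twin $v_B$ whose partner $v_A$ has its level outside $I$. This discards at most $x_I$ cycles, all of them central.

The graph $K$ is bipartite. One side consists of the cycles of $W$ and the tubes. The other side consists of the remaining central cycles. A central cycle $c$ is adjacent to every cycle of $W$ and every tube that it meets. In addition, if $c$ passes through a twin $v_B$, it is adjacent to the cycle $a$ of $A$ through $v_A$.

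In the last case, the level of $v_A$ is in $I$. So $a\in F$, and no cycle of $H_I$ uses $v_A$. The region containing $v_B$ is incident to $a$ and is not plain. Hence $a\in W$, as required.

▶ **Lemma 16.** *$K$ is a string graph with $O(\Lambda M)$ vertices and $O(\Lambda^2M)$ edges.*

**Proof.** The counts follow from Lemmas 14 and 15. Tubes add $O(\Lambda M)$ edges, and twins add at most $\sigma$.

Represent each cycle by its drawing. Extend a central cycle by a short curve from each of its twins $v_B$ to $v_A$. Represent a tube by its cycles, joining each two consecutive ones by a curve through the plain region between them. A central cycle that crosses such a curve has a segment in that region, so it already meets the tube.

These are connected unions of finitely many curves, and their intersection graph is $K$. ◀

### 7.3 Dividing the Conflict Graph

Matoušek [15] proved that a string graph with $k$ vertices and $m\ge2$ edges has a separator of $O(\sqrt m\log m)$ vertices that leaves two sides of at most $2k/3$ vertices each. We use only the weaker bound $O(m^{2/3})$. The following consequence is the usual recursion of [6].

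▶ **Lemma 17.** *Let $K'$ be a string graph on $k$ vertices in which any $k'$ vertices span at most $\Delta k'$ edges. Let $r/\Delta^2$ be at least a suitable absolute constant. Then there are vertex sets $V_j$ of size at most $r$ such that every vertex and every edge lies within some $V_j$, and*
$$E:=\sum_j|V_j|-k=O\big(k(\Delta^2/r)^{1/3}\big).$$

**Proof.** While a set has size $k'>r$, take a separator of its induced subgraph, and replace the set by the two sides, each together with the separator. The separator has $O(k'(\Delta^2/k')^{1/3})\le k'/12$ vertices. So both new sets have size at most $3k'/4$.

The excess $E$ is the total size of the separators. Consider the sets whose longest path to a leaf of the recursion has length $i\ge1$. Each has size at least $r(4/3)^{i-1}$, and their total size is at most $k+E$. Summing over $i$ gives $E=O((k+E)(\Delta^2/r)^{1/3})$, and the claim follows. ◀

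**Proof of Theorem 12.** Put $\Delta=\Lambda^3$ and $r=\Lambda^{15}$. Discard every central cycle that has degree above $\Delta$ in $K$, or has more than $\Delta$ special arcs. By Lemma 16, this discards $O(M/\Lambda)$ cycles.

In the remaining induced subgraph of $K$, one side has all degrees at most $\Delta$. So Lemma 17 applies. It gives sets $V_j$ with
$$E=O(\Lambda M\cdot\Lambda^{-3})=O(M/\Lambda^2).$$

Call a vertex *repeated* if it lies in more than one set. There are at most $E$ repeated vertices. Discard the repeated central cycles, and the central cycles adjacent to a repeated tube. This discards at most $8\Lambda E=O(M/\Lambda)$ further cycles.

For each $j$, define two sets of cycles:

- $P_j$ consists of the undiscarded central cycles in $V_j$, and the inner cycles of the non-repeated tubes in $V_j$.
- $A_j$ consists of the cycles of $W$ in $V_j$, and the cycles of $A$ that form the non-repeated tubes in $V_j$.

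An undiscarded central cycle lies in exactly one $V_j$. All its neighbors lie in that set, and none of them is a repeated tube. Hence every cycle of $A$ that meets $P_j$ belongs to $A_j$, and $(A\setminus A_j)\cup P_j$ is a tight packing.

This packing is legal. If $P_j$ uses a twin $v_B$, then no new cycle uses $v_A$, and the cycle of $A$ through $v_A$ belongs to $A_j$. The packing also has at most $r\Delta=\Lambda^{18}$ special arcs. By (★),
$$|P_j|\le|A_j|.$$
For a repeated tube, the Matching Lemma shows that the number of its inner cycles is at most the number of its cycles of $A$.

Add these inequalities over all $j$ and all repeated tubes. The left sides count each undiscarded new cycle once. The right sides add up to at most $|F|+E$. In total, $x_I+O(M/\Lambda)$ cycles were discarded. So the number of new cycles is at most $|F|+x_I+O(M/\Lambda)$. ◀

## 8 Proof of Exchange Theorem

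It remains to show that the complexities of the bands have a linear sum.

▶ **Lemma 18** (Leaf Lemma). *For pairwise disjoint bands, $\sum_I\sigma_I\le2|Y|$ and $\sum_I\ell_I\le4|A|+2|Y|$.*

**Proof.** The first bound holds because each special arc has one level.

For the second, let $\nu$ be a region incident to exactly one cycle $a$ of $F_I$. Suppose first that a segment in $\nu$ with level in $I$ has an end on $a$. Its other end must also be on $a$, so by the Chord Lemma it contains a special arc. This arc determines $I$ and $\nu$. So there are at most $2|Y|$ pairs $(I,\nu)$ of this kind.

Suppose now that there is no such segment. Walk around $a$ on the side of $\nu$. The value of $h$ changes only at ends of segments, and then by one. So the values seen form an integer interval $[p,q]$. Every half-integer between $p$ and $q$ is the level of a segment in $\nu$ with an end on $a$, and therefore is not in $I$.

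However, $a$ has an $A$-only arc whose level is in $I$, and this level is within $1/2$ of $[p,q]$. So $I$ contains $p-\frac12$ or $q+\frac12$. For each cycle $a$ and each of its two sides, this happens for at most two bands. So there are at most $4|A|$ pairs of this kind. ◀

**Proof of Theorem 8.** There are $\Lambda$ ways to partition the half-integers into bands of $\Lambda$ levels. The levels of two twins differ by at most one, so at most one of these partitions separates them. There are at most $|Y|$ twin pairs. Hence some partition satisfies $\sum_Ix_I\le|Y|/\Lambda$.

Apply the Band Lemma, the Structure Theorem, and the Leaf Lemma to the finitely many bands of this partition that are needed to span all levels:
$$|B|-|A|\ \le\ \sum_I(|H_I|-|A|)\ \le\ \frac{|Y|}{\Lambda}+O\Big(\frac1\Lambda\sum_I(\ell_I+\sigma_I)\Big)\ =\ O\Big(\frac{|A|+|Y|}{\Lambda}\Big).$$
Choose $C$ larger than the hidden constant, and large enough for Lemma 17 to apply when $\Lambda\ge C$. ◀

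## References

1. N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.
2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 1994.
3. W. Cames van Batenburg, L. Esperet, and T. Müller. Coloring Jordan regions and curves. *SIAM Journal on Discrete Mathematics*, 31(3), 2017.
4. T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48(2), 2012.
5. J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1, 1977.
6. G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16(6), 1987.
7. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 1976.
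8. N. Garg, N. Kumar, and A. Sebő. Integer plane multiflow maximisation: Flow-cut gap and one-quarter-approximation. In *IPCO*, 2020. arXiv:2002.10927.
9. M. X. Goemans and D. P. Williamson. Primal-dual approximation algorithms for feedback problems in planar graphs. *Combinatorica*, 18(1), 1998.
10. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 10. Springer, 1988.
11. C.-C. Huang, M. Mari, C. Mathieu, K. Schewior, and J. Vygen. An approximation algorithm for fully planar edge-disjoint paths. *SIAM Journal on Discrete Mathematics*, 35(2), 2021. arXiv:2001.01715.
12. S. Khuller, J. Naor, and P. N. Klein. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics*, 6(3), 1993.
13. P. N. Klein, C. Mathieu, and H. Zhou. Correlation clustering and two-edge-connected augmentation for planar graphs. In *STACS*, pages 554–567, 2015.
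14. C. L. Lucchesi and D. H. Younger. A minimax theorem for directed graphs. *Journal of the London Mathematical Society*, 17(3), 1978.
15. J. Matoušek. Near-optimal separators in string graphs. *Combinatorics, Probability and Computing*, 23(1), 2014.
16. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
17. N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44(4), 2010.
18. B. Reed, N. Robertson, P. Seymour, and R. Thomas. Packing directed circuits. *Combinatorica*, 16(4), 1996.
19. B. A. Reed and F. B. Shepherd. The Gallai–Younger conjecture for planar graphs. *Combinatorica*, 16(4), 1996.
20. N. Schlomberg. An improved integrality gap for disjoint cycles in planar graphs. arXiv:2404.17813, 2024.
21. N. Schlomberg, H. Thiele, and J. Vygen. Packing cycles in planar and bounded-genus graphs. In *SODA*, pages 2069–2086, 2023. Statement numbers refer to arXiv:2207.00450.
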